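# A Characterization of Velocity Regularization: Only Global Gates Survive Beyond the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Many optimizers pass a momentum buffer through a nonlinear map before taking a step. We determine which maps minimize convex losses when no bound on the curvature is available. In dimension at least three, every locally Lipschitz descent map falls into one of three classes, according to the worst loss at which it can remain at learning rate $\alpha$ and momentum $\beta$. If the map is the gradient of a kinetic energy that depends only on a Euclidean speed, this loss floor is $\Theta(\alpha)$, uniformly in $\beta$. If it is any other scalar rescaling of a fixed linear preconditioner, the floor vanishes exactly when $\alpha/(1-\beta)$ does. For every remaining map, and every momentum, the floor is infinite at every learning rate. Thus two stability requirements force the form of velocity regularization used in the momentum version of VRAdam. Every nonlinear per-parameter or per-layer rule is in the third class, and we show that Adam and VRAdam themselves fail in the same way. The main proof uses periodic orbits and the fundamental theorem of projective geometry.

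## 1 Introduction

Clipped momentum, sign-based methods, Muon and Hamiltonian descent share one design. They average gradients into a velocity and apply a nonlinear map to that velocity. Most convergence guarantees for them require a learning rate that is small compared with the inverse curvature. Neural networks, however, are often trained at the edge of stability, where this requirement fails (Cohen et al., 2021; 2022).

Vaidhyanathan et al. (2026) proposed Velocity-Regularized Adam (VRAdam) for this regime. Guided by a quartic kinetic energy, they multiply the whole step by a single factor that decreases with the norm of the velocity. They argue that such a global gate is safer than per-parameter control, and they analyze it below the stability threshold. Two questions remain. Does a global gate have a guarantee that no other rule has? Is the kinetic energy needed, or is it only a source of ideas?

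We answer both by classifying all update maps under one criterion: a small learning rate should give a small loss on convex objectives, however sharp they are. Our contributions are:

- **Global gates are necessary.** For any fixed momentum, a map meets the criterion if and only if it rescales a fixed linear preconditioner by a scalar.
- **The kinetic energy is necessary.** It meets the criterion uniformly in the momentum if and only if it is the gradient of a radial kinetic energy.
- **These conditions give optimal rates.** Velocity-regularized momentum attains the dimension-free $O(1/\sqrt T)$ rate at any sharpness, although its kinetic energy is not convex.
- **Consequences for VRAdam.** With a frozen preconditioner, the gate should measure speed in the metric of that preconditioner. With a moving second moment, the criterion fails for all hyperparameters.

## 2 Background

**Edge of stability.** On a quadratic with largest curvature $L$, averaged momentum is stable exactly when $\alpha L<2(1+\beta)/(1-\beta)$. Beyond this threshold the minimizer is unstable, but a method may still oscillate at a low loss. We study this remaining guarantee, with no restriction on $\alpha L$.

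**Kinetic energies.** A particle with momentum $v$ and kinetic energy $K$ moves with velocity $\nabla K(v)$. Hamiltonian descent uses this as its step (Maddison et al., 2018). The momentum version of VRAdam, called VRMomentum, steps along
$$\Phi_{\rm VR}(v)=\frac{v}{1+\min(\beta_3\|v\|^2,\alpha_1)}.$$
This is the gradient of a function of $\|v\|$, which in general is not convex (Itin, 2026).

**Two classical tools.** By Brouwer's theorem, a continuous vector field on a closed ball, or on a product of closed balls, has a zero if it points strictly outward on every face. By the fundamental theorem of projective geometry, a bijection of $\mathbb{RP}^{d-1}$, $d\ge3$, that maps lines onto lines is induced by an invertible linear map (Artin, 1957, Ch. II).

## 3 Method

Fix $\Phi:\mathbb R^d\to\mathbb R^d$, $\alpha>0$ and $\beta\in[0,1)$, and write $\delta=1-\beta$. We study
$$g_t=\nabla f(x_{t-1}),\qquad v_t=\beta v_{t-1}+\delta g_t,\qquad x_t=x_{t-1}-\alpha\Phi(v_t).\tag{1}$$

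**Update maps.** We call $\Phi$ *admissible* if on each ball about the origin there are $\ell\ge\mu>0$ such that $\Phi$ is $\ell$-Lipschitz and $\langle\Phi(v),v\rangle\ge\mu\|v\|^2$. Then $\Phi(0)=0$, and $\mu\|v\|\le\|\Phi(v)\|\le\ell\|v\|$ on that ball. No symmetry or monotonicity is assumed.

An admissible map is a *global gate* if
$$\Phi(v)=\eta(v)Pv\qquad(v\ne0)$$
for a fixed matrix $P$ and a scalar function $\eta>0$. In that case $P+P^\top\succ0$. Moreover, $\eta$ is locally Lipschitz away from $0$ and lies between two positive constants on bounded sets.

A global gate is *radial* if $P$ is symmetric and $\eta(v)$ depends only on $v^\top Pv$. Equivalently, $\Phi=\nabla K$ for a kinetic energy $K$ that depends only on the speed $\sqrt{v^\top Pv}$.

**The loss floor.** Write $f^*=\min f$. For $G\ge1$, let $\mathcal F_G$ consist of the convex functions with Lipschitz gradient that satisfy
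$$\|\nabla f(x)\|\le G,\qquad f(x)-f^*\ge\|x\|/G-1 .$$
The Lipschitz constant of the gradient is unrestricted. Define
$$\mathcal E_G(\alpha,\beta)=\sup_{f\in\mathcal F_G}\ \sup_{x_0,\ \|v_0\|\le G}\ \liminf_{t\to\infty}\,\bigl(f(x_t)-f^*\bigr).$$

**Theorem 3.1 (Classification).** *Let $d\ge3$ and let $\Phi$ be admissible.*

**(I)** *If $\Phi$ is a radial gate, then for all sufficiently large $G$,*
$$c\alpha\le\mathcal E_G(\alpha,\beta)\le C\alpha\qquad\text{for all }\alpha,\beta.$$

**(II)** *If $\Phi$ is a global gate that is not radial, then for all sufficiently large $G$,*
$$\mathcal E_G(\alpha,\beta)\ge \frac{c\,\alpha}{1-\beta}\qquad\text{for all }\alpha,\beta,$$
*and $\mathcal E_G\to0$ as $\alpha/(1-\beta)\to0$. If $P$ is symmetric, then also $\mathcal E_G\le C\alpha/(1-\beta)$.*

**(III)** *If $\Phi$ is not a global gate, then for every $\beta$ there is a $G$ such that $\mathcal E_G(\alpha,\beta)=\infty$ for every $\alpha$. This holds even when $v_0=0$.*

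*The constants $c,C>0$ depend only on $\Phi$ and $G$.*

**Corollary 3.2.** *For any fixed $\beta$, $\lim_{\alpha\to0}\mathcal E_G(\alpha,\beta)=0$ for all $G$ if and only if $\Phi$ is a global gate. Moreover, $\lim_{\alpha\to0}\sup_\beta\mathcal E_G(\alpha,\beta)=0$ for all $G$ if and only if $\Phi$ is a radial gate.*

**Normalization.** For a gate, put $S=((P+P^\top)/2)^{1/2}$ and substitute $x=S\tilde x$, $\tilde v=Sv$. This preserves the form of (1) and radiality, and changes $G$ by at most a constant factor in either direction. We may therefore assume $P=I+A$ with $A$ skew-symmetric.

## 4 Analysis

### 4.1 Convergence of global gates

**Setup.** Let $f$ be convex, differentiable and $G$-Lipschitz, with a minimizer at distance $R$ from $x_0$. Let $\|v_0\|\le G$, so that $\|v_t\|\le G$ for all $t$. Replace the last update in (1) by $x_t=x_{t-1}-\alpha\eta_tv_t$, where $\eta_t\in[\eta_-,\eta_+]$ and $\eta_->0$.

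**Theorem 4.1.** *(a) For any choice of the $\eta_t$,*
$$\liminf_t\,(f(x_t)-f^*)\le\frac{\eta_+^2}{\eta_-}\,\frac{\alpha G^2}{\delta}.$$

*(b) Suppose $\eta_tv_t=\Phi(v_t)$ for a radial gate with $P=I$ that is $\ell$-Lipschitz on the ball of radius $G$. Then the bound improves to $2(\eta_+/\eta_-)\ell\alpha G^2$. If also $v_0=0$ and $T\ge2/\delta$, then*
$$\min_{t<T}f(x_t)-f^*\le\frac{R^2}{\eta_-\alpha T}+\frac{\eta_+}{\eta_-}\Bigl(\frac{2GR}{\delta T}+5\ell\alpha G^2\Bigr).\tag{2}$$

*Proof.* Translate so that the minimizer is $0$ and $f^*=0$. Define
$$w_t=\delta\sum_{k=t}^T\beta^{k-t}\eta_k,\qquad w_{T+1}=0,\qquad Q_T=\sum_{t=1}^T\eta_t\|v_t\|^2.$$
Then $w_t-\beta w_{t+1}=\delta\eta_t$, $0\le w_t\le\eta_+$, and $\sum_{t=1}^Tw_t\ge\eta_-(T-1/\delta)$.

Put $I_t=\langle v_t,x_{t-1}\rangle$. Convexity gives
$$\delta f(x_{t-1})\le\delta\langle g_t,x_{t-1}\rangle=I_t-\beta\langle v_{t-1},x_{t-1}\rangle.$$
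For $t\ge2$ the last inner product equals $I_{t-1}-\alpha\eta_{t-1}\|v_{t-1}\|^2$. Also,
$$\eta_tI_t=\frac{\|x_{t-1}\|^2-\|x_t\|^2}{2\alpha}+\frac\alpha2\eta_t^2\|v_t\|^2.$$
Multiply the convexity inequality by $w_t/\delta$ and sum. Since $\frac12+\frac\beta\delta\le\frac1\delta$, we obtain
$$\sum_{t=1}^Tw_tf(x_{t-1})\le\frac{R^2}{2\alpha}+\frac{\eta_+\|v_0\|R}{\delta}+\frac{\alpha\eta_+}{\delta}Q_T.\tag{3}$$
Part (a) follows from $Q_T\le\eta_+G^2T$ as $T\to\infty$.

In (b), $\Phi=\nabla K$ with $K\ge K(0)=0$. Smoothness of $K$ and convexity of $f$ give
$$K(v_{t+1})-K(v_t)\le\delta\langle\Phi(v_t),g_{t+1}\rangle-\delta\eta_t\|v_t\|^2+2\ell\delta^2G^2,$$
$$\alpha\langle\Phi(v_t),g_{t+1}\rangle\le f(x_{t-1})-f(x_t).$$
Summing yields
$$Q_T\le K(v_1)/\delta+GR/\alpha+2\ell\delta G^2T.$$
Insert this into (3). For (2), use $K(v_1)\le\ell\delta^2G^2/2$ when $v_0=0$. ∎

This proves the upper bounds in Theorem 3.1 for symmetric $P$. Appendix B treats non-symmetric $P$.

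For $\Phi_{\rm VR}$ we can take $\ell=\eta_+=1$ and $\eta_-=1/(1+\alpha_1)$. With $T\ge4$, $\alpha=R/(G\sqrt T)$ and any $\beta\le1-T^{-1/2}$, the right side of (2) is at most $8(1+\alpha_1)GR/\sqrt T$. This is the optimal order for Lipschitz convex problems in high dimension (Nemirovski & Yudin, 1983).

### 4.2 From prescribed gradients to losses

For the lower bounds, we prescribe the gradients and then build a loss that produces them. The next lemma applies to any method whose step is the learning rate times a function of past gradients. A *polyhedral* function is a maximum of finitely many affine functions.

**Lemma 4.2.** *Consider a bounded run with learning rate $\alpha'$ and prescribed gradients $g_t$. Let $p$ be polyhedral and $\Gamma$-Lipschitz, with $\nabla p=g_t$ on a ball of fixed radius about $x_{t-1}$ for every $t$.*

*(a) Suppose that for some point $o$ and some $H,\kappa>0$,*
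$$p(x_t)-p(o)\ge\max\{H,\,2\kappa\|x_t-o\|\}\quad\text{for all }t.$$
*Let $G\ge\max\{1,\Gamma,1/\kappa\}$, $\alpha>0$ and $H'<H\alpha/\alpha'$. Then some $f\in\mathcal F_G$ has a run with learning rate $\alpha$ and the same gradients on which $f(x_t)-f^*\ge H'$ for all $t$.*

*(b) If some vector $n$ has inner product $1$ with every slope of $p$, then (a) applies with a fixed $\kappa$ and arbitrarily large $H$.*

*Proof.* (a) Translate so that $o=0$ and $p(0)=0$. The function $F=\max\{p,\kappa\|\cdot\|\}$ has minimum $F(0)=0$ and equals $p$ on balls of fixed radius about the iterates. Replacing $F$ by $\lambda F(\cdot/\lambda)$, with $\lambda=\alpha/\alpha'$, rescales the run and preserves its gradients.

Now convolve with a smooth even probability density supported in a ball of radius $\rho$. The result $f$ satisfies $F\le f\le F+G\rho$, and it equals $F$ near the iterates when $\rho$ is small. Taking $\rho$ small enough proves (a).

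(b) Take $o=-Dn$ with $D\to\infty$. Then $p(o)=p(0)-D$, so $\kappa=1/(4\|n\|)$ works. ∎

### 4.3 Global versus per-parameter adaptivity

We now prove (III). The orbits we use take many short steps forward and one long step back.

Fix $k\ge2$ and $N=2k+2$. For vectors $a,b,b'$, let $\bar v_t$ be the $N$-periodic sequence with
$$(\bar v_1,\dots,\bar v_N)=(\underbrace{b,\dots,b}_{k},\,b',\,a,\,\underbrace{b,\dots,b}_{k}),\qquad g_t=\frac{\bar v_t-\beta\bar v_{t-1}}{\delta}.\tag{4}$$
Let $(y_t)$ be an $N$-periodic sequence of points. We call these data *straight with gap $h>0$* if:

- $a\ne b$ and $b'=b+\lambda(a-b)$ for some $\lambda\in[0,\frac12]$;
- $\langle y_{t+1}-y_t,a-b\rangle\ge h\|a-b\|$ for all $t\not\equiv k+2\pmod N$.

**Lemma 4.3.** *For straight data there is a polyhedral $p$, with slopes among the $g_t$, such that for every $t\ge1$, $\nabla p=g_t$ on the ball about $y_t$ of radius*
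$$\rho_t=\tfrac h4\max\{1,k+1-t\}.$$
*If $\lambda>0$, the same conclusion holds for all sufficiently close data, straight or not.*

*Proof.* We have $g_t=b+s_t(a-b)$, where $s_t=0$ except for
$$s_{k+3}=-\beta/\delta,\qquad s_{k+1}=\lambda/\delta,\qquad s_{k+2}=(1-\beta\lambda)/\delta.$$
In the direction $a-b$, the points are ordered as
$$y_{k+3},\dots,y_N,y_1,\dots,y_{k+1},y_{k+2},$$
with gaps at least $h$. The numbers $s_t$ are non-decreasing in this order.

Take $p(x)=\langle b,x\rangle+\chi(\langle a-b,x\rangle)$, where $\chi$ is convex and piecewise linear with these slopes. Place its kinks midway between consecutive points with different slopes. Each $y_t$ is then at distance at least $2\rho_t$ from every kink.

If $\lambda>0$, the four slopes $b,g_{k+1},g_{k+2},g_{k+3}$ are distinct, except that $g_{k+3}=b$ identically when $\beta=0$. On each closed ball of radius $\rho_t$, one affine piece is strictly largest. There are finitely many such balls, so this persists when the slopes and points are perturbed and the intercepts are kept. ∎

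**Starting from rest.** Suppose that
$$\Phi(a)+2k\Phi(b)+\Phi(b')=0.\tag{5}$$
Then $y_1=0$, $y_{t+1}=y_t-\Phi(\bar v_t)$ is periodic. Feed the gradients (4) to the method with $\alpha=1$ and $v_0=0$. Its velocities are $v_t=\bar v_t-\beta^tb$. For a suitable $x_0$,
$$x_{t-1}-y_t=\sum_{s\ge t}\bigl(\Phi(v_s)-\Phi(\bar v_s)\bigr),\qquad\text{so}\qquad \|x_{t-1}-y_t\|\le\ell\|b\|\beta^t/\delta.$$
Here $\ell,\mu$ are the constants of $\Phi$ on a fixed ball containing all these velocities.

We will use the gap $h=\mu^2\|b\|/(2\ell)$. With this gap there is a $k_0=k_0(\beta,\ell,\mu)$ such that, for $k\ge k_0$, the error above is at most $\rho_t/2$ for every $t$. To see this, consider $t\le k/2$ and $t>k/2$ separately.

Finally, suppose that $a,b,b'$ are linearly independent, or that $b'=b$ and $a,b$ are linearly independent. Then some $n$ has inner product $1$ with all three, and hence with every $g_t$. Whenever the conclusion of Lemma 4.3 also holds, Lemma 4.2(b) gives an infinite floor from rest. We call such a configuration a *trap*.

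**Proof of Theorem 3.1(III).** Fix $\beta$ and assume that there is no trap. We show that $\Phi$ is a global gate.

Let $\mu_1$ be the constant $\mu$ on the unit ball. If $\|u\|<\mu_1$, the field $\Phi-u$ points outward on the unit sphere. Hence $u$ has a preimage in the unit ball.

*Step 1: opposite steps come from opposite velocities.* Let $a\ne0$ and let $k$ be large. Take any $b$ in the unit ball with $\Phi(b)=-\Phi(a)/(2k+1)$. Then (5) holds with $b'=b$. Since $\ell\|a\|\ge(2k+1)\mu\|b\|$,
$$-\langle\Phi(b),a-b\rangle\ge\frac{\mu\|a\|^2}{2k+1}+\mu\|b\|^2\ge\frac{\mu^2}{\ell}\|b\|\,\|a-b\|.$$
The data are therefore straight with gap $h$. As there is no trap, $a$ and $b$ are dependent. Since $\langle b,\Phi(a)\rangle<0$, the vector $b$ is a negative multiple of $a$.

*Step 2: $\Phi$ induces a homeomorphism of directions.* Suppose $\Phi(a')=q\Phi(a)\ne0$, where $q$ is a ratio of positive odd integers. Write $q$ as a ratio of two large odd integers and apply Step 1 to $a$ and $a'$ with a common $b$. This shows that $a'$ is a positive multiple of $a$.

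In particular, all preimages of a nonzero $u$ have the same direction. By compactness of the unit ball, this direction depends continuously on $u$ for $0<\|u\|<\mu_1$. The ratios $q$ are dense, so the direction is constant along rays. Thus there is a continuous map $\Psi$ of the unit sphere such that
$$\frac v{\|v\|}=\Psi\Bigl(\frac{\Phi(v)}{\|\Phi(v)\|}\Bigr)\qquad(v\neq 0).\tag{6}$$
It is surjective by (6) and odd by Step 1.

It is also injective. Suppose $\Psi(e)=\Psi(e')=n$ with $e\ne e'$. The curve $r\mapsto\Phi(rn)$, $0<r\le1$, then contains the segments $(0,\mu_1)e$ and $(0,\mu_1)e'$. Its direction varies continuously, so it takes infinitely many values $e''$. Each has $\Psi(e'')=n$ by (6), so the curve contains every segment $(0,\mu_1)e''$. This is impossible for a Lipschitz curve, which has finite length.

Consequently $\Phi(r\Psi(e))$ is a multiple of $e$, with the sign of $r$.

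*Step 3: $\Psi$ preserves great circles.* Use the constants $\ell,\mu$ on the ball of radius $2$. Fix $k\ge k_0$ and $r>0$ with $(4k+1)\ell r<\mu_1$. Fix a unit vector $e$. For distinct $e',e''$ near $e$, set
$$b=-2r\Psi(e'),\qquad b'=-r\Psi(e''),$$
and choose $a$ in the unit ball satisfying (5). Then $\Phi(a)$ is a combination of $e'$ and $e''$ with strictly positive coefficients.

We claim that $a,b,b'$ are dependent whenever $e',e''$ are close enough to $e$. Otherwise, take independent triples with $e',e''\to e$. Along a subsequence they converge to $(\nu n,-2rn,-rn)$, where $n=\Psi(e)$ and $\nu>0$. The limiting data are straight, with $\lambda=r/(\nu+2r)>0$ and gap at least $\mu r\ge h$. By the last assertion of Lemma 4.3, late members of the subsequence are traps. This proves the claim.

So, near $e$, the open arc between any two points $e',e''$ contains a point whose image lies in $\operatorname{span}\{\Psi(e'),\Psi(e'')\}$. Take a short arc near $e$, and consider the points of it whose images lie in the span of the images of its endpoints. This set is closed, contains the endpoints, and contains a further point between any two of its points. It is therefore the whole arc.

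Overlapping arcs determine the same plane, so $\Psi$ maps every great circle into a great circle. A continuous injection of one circle into another is onto.

*Step 4: conclusion.* The odd homeomorphism $\Psi^{-1}$ induces a bijection of $\mathbb{RP}^{d-1}$ that maps lines onto lines. Hence $\Psi^{-1}(n)=\pm Pn/\|Pn\|$ for an invertible $P$. The sign is constant because the sphere is connected, and we absorb it into $P$. By (6), $\Phi(v)=\eta(v)Pv$ with $\eta>0$. ∎

### 4.4 Stability at large momentum

It remains to prove the lower bounds in (I) and (II). We identify a plane through the origin with $\mathbb C$. Polyhedral functions on that plane are extended to $\mathbb R^d$ by orthogonal projection.

**Radial gates.** Here $P=I$. We use a regular polygon, as in Goujaud et al. (2023). Let $N\ge3$ be the largest integer with $\cos\theta<\beta$, where $\theta=2\pi/N$. Then $\theta^2\asymp\delta$. Take $\alpha'=1$ and
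$$v_j=\sqrt\delta\,e^{ij\theta},\qquad g_j=\frac{v_j-\beta v_{j-1}}{\delta},\qquad y_j=\frac{\Phi(v_j)}{1-e^{i\theta}}.$$
Then $y_{j+1}=y_j-\Phi(v_j)$ and $|g_j|\asymp|y_j|\asymp1$.

Since $\langle g_j,v_j\rangle>0>\langle g_j,v_{j-1}\rangle$, the linear function $\langle g_j,\cdot\rangle$ is maximized over the polygon only at $y_j$. Its maximum is independent of $j$ and is at least $|g_j||y_j|/2$. Lemma 4.2(a), with $p=\max_j\langle g_j,\cdot\rangle$ and $o=0$, gives $\mathcal E_G\ge c\alpha$.

**Other gates, $\delta\ge\delta_0$.** Fix a unit vector $n$. By continuity there are $r,r'\in(0,1]$ with $\Phi(rn)=-\Phi(-r'n)=:u$. The velocities $rn,-r'n$ form a two-cycle at the points $\pm u/2$ for
$$p(x)=\delta^{-1}\max\{(r+\beta r')\langle n,x\rangle,\ -(r'+\beta r)\langle n,x\rangle\}.$$
Lemma 4.2(a) gives $\mathcal E_G\ge c\alpha\ge c\delta_0\,\alpha/\delta$ for any fixed $\delta_0>0$.

**Other gates, $\delta<\delta_0$.** A gate that is not radial can supply the energy that friction removes.

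**Proposition 4.4.** *For a global gate that is not radial, there are $\delta_0,c,G>0$ such that $\mathcal E_G(\alpha,\beta)\ge c\alpha/\delta$ whenever $\delta\le\delta_0$.*

The proof is in Appendix A. Together with Appendix B, it completes the proof of Theorem 3.1.

## 5 Consequences for Standard Optimizers

**Corollary 5.1.** *Let $d\ge3$. Suppose an admissible map acts separately on two or more blocks of parameters. Unless it is linear, it is in class (III).*

*Proof.* Suppose it is a gate. Taking $v$ supported in one block shows that $P$ is block diagonal. If two vectors have the same nonzero component in some block, the outputs in that block agree, so their values of $\eta$ agree. Any two nonzero vectors are joined by a chain of such pairs. Hence $\eta$ is constant. ∎

In the table, $D\succ0$ is a fixed diagonal matrix that is not a multiple of $I$, and $\beta_3,\alpha_1,\epsilon>0$.

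| Update map | Class | Loss floor |
|---|---|---|
| VRMomentum, global norm clipping, relativistic map $v/\sqrt{1+\lVert v\rVert^2}$ | I | $\Theta(\alpha)$ |
| Frozen VRAdam, $Dv/(1+\min(\beta_3\lVert v\rVert^2,\alpha_1))$ | II | $\Theta(\alpha/(1-\beta))$ |
| The same map with $v^\top Dv$ in place of $\lVert v\rVert^2$ | I | $\Theta(\alpha)$ |
| Coordinate clipping, soft sign, $\Phi_{\rm VR}$ applied per layer | III | $\infty$ |
| Regularized polar map $M(M^\top M+\epsilon I)^{-1/2}$, size at least $2\times2$ | III | $\infty$ |

The last map is not a gate because its direction changes along the ray through $\operatorname{diag}(1,2,0,\dots)$. The second and third rows give a design rule: the gate and the preconditioner should use the same metric.

Full VRAdam also keeps a second moment. Without weight decay, it starts from $v_0=m_0=0$ and uses $m_t=\beta_2m_{t-1}+(1-\beta_2)g_t^2$ and
$$x_t=x_{t-1}-\frac{\alpha}{1+\min(\beta_3\|v_t\|^2,\alpha_1)}\,\frac{\hat v_t}{\sqrt{\hat m_t}+\epsilon},$$
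where $\hat v_t=v_t/(1-\beta^t)$ and $\hat m_t=m_t/(1-\beta_2^t)$. Adam is the case $\beta_3=0$.

**Theorem 5.2.** *Let $d\ge3$, $\beta\in[0,1)$, $\beta_2\in(0,1)$, $\epsilon>0$ and $\beta_3,\alpha_1\ge0$. There is a $G$ with the following property. For all $\alpha,H>0$, there are $f\in\mathcal F_G$ and $x_0$ such that full-batch VRAdam satisfies $f(x_t)-f^*\ge H$ for all $t$.*

The proof is in Appendix C.

## 6 Related Work

**Failure of nonlinear updates.** Karimireddy et al. (2019) gave convex counterexamples for sign descent. Parshakova et al. (2026) extended them to Muon with every momentum and with non-increasing learning rates. Lai et al. (2026) obtained failure from almost every initialization and traced it to the fixed momentum. These works treat particular discontinuous maps and allow schedules, so our theorem does not contain them. Theorem 3.1 treats all admissible maps and identifies those that succeed. For Adam, Reddi et al. (2018) and Heilman & Mohanty (2026) use losses that change over time. Theorem 5.2 uses one smooth convex loss with exact gradients.

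**Kinetic energies and the edge of stability.** Maddison et al. (2018), França et al. (2020) and Chen et al. (2024) start from a kinetic energy and derive stability. We start from stability and derive the kinetic energy. Itin (2026) analyzes period-two orbits of radial kinetic maps beyond the edge and observes chaos for the VRAdam gate. Theorem 4.1 bounds the loss on Lipschitz convex objectives whether or not the motion is periodic.

**Techniques.** Without momentum, Theorem 4.1(a) is the classical subgradient argument (Shor, 1985). The auxiliary iterate in Appendix B adapts the usual one for constant-step momentum (Yang et al., 2016), and the limiting argument there is standard for differential inclusions (Benaïm et al., 2005). Disproving convergence by interpolating a cycle follows Goujaud et al. (2023). The reparametrization that closes the orbit in Appendix A is in the spirit of the balancing argument of Hersch (1970).

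## 7 Discussion

**Limitations.** The results are worst-case statements about exact gradients, a constant base learning rate and constant momentum. In (III), $G$ depends on $\beta$, so methods that send $\beta\to1$ during training are not excluded. The classification covers neither $d=2$ nor discontinuous maps. The lower bounds in (I) and (II) use a nonzero initial velocity. For non-symmetric $P$ we prove that the floor vanishes but give no rate. The example in Theorem 5.2 uses gradients that are small compared with $\epsilon$.

**Summary and future work.** Convergence at unrestricted curvature forces a global gate. Asking for it uniformly in the momentum forces a radial kinetic energy. The only remaining choices are a metric and a speed profile. It remains open whether the same classification holds for decaying learning rates, and what replaces it for optimizers with a general internal state.

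## Appendix A: Physics Analysis

We prove Proposition 4.4. Recall that $P=I+A$. Either $A\ne0$, or $A=0$ and $\eta$ is non-constant on some circle centered at the origin.

### A.1 A skew preconditioner supplies angular momentum

If $A\ne0$, there is an invariant plane $\mathbb C$ on which $P=1+i\sigma$ with $\sigma>0$. Take $f(x)=\|x\|$. By scaling, it suffices to take $\alpha=\delta$ and find a run that stays a constant distance from $0$. Replacing $f$ by a quadratic in a small ball about $0$ then gives a loss in $\mathcal F_1$.

Start at $x_0=1$, $v_0=i$. Then $|v_t|\le1$, so $\eta_t=\eta(v_t)$ lies in a fixed interval $[\eta_-,\eta_+]$. Since $g_t$ is parallel to $x_{t-1}$, the angular momentum $J_t=\operatorname{Im}(\overline{x_t}\,v_t)$ satisfies
$$J_t=\beta J_{t-1}+\delta\sigma\eta_t|v_t|^2,\qquad J_0=1.\tag{7}$$
In particular, $x_t\ne0$. Let $\delta\le\frac12$ and $N=\lceil1/\delta\rceil$, so that $\beta^N\ge1/8$.

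We claim that, for a small constant $\varepsilon$ and all small $\delta$, $J_s\ge\varepsilon^2$ implies $J_{s+N}\ge\varepsilon^2$. The claim gives $|x_t|\ge J_t\ge\varepsilon^2/8$ for all $t$, as required.

Suppose $J_s\ge\varepsilon^2>J_{s+N}$. With $C_1^2=8/(\sigma\eta_-)$, equation (7) gives
$$\delta\sum_{t=s+1}^{s+N}|v_t|^2\le C_1^2\varepsilon^2.\tag{8}$$
Some $u$ among the first $\lceil N/2\rceil$ of these indices has $|v_u|\le2C_1\varepsilon$. As $J_u\ge\varepsilon^2/8$, we get $|x_u|\ge\varepsilon/(16C_1)$.

Let $n=\lfloor\kappa/\delta\rfloor$ with $\kappa\le\frac14$. By Cauchy–Schwarz and (8),
$$|x_{u+j}-x_u|\le\eta_+|P|\sqrt\kappa\,C_1\varepsilon\qquad(0\le j\le n).$$
Fix $\kappa$, independently of $\varepsilon$ and $\delta$, so that this is at most $|x_u|/2$. Each of the next $n$ gradients then has component at least $\frac12$ along $x_u$. Therefore
$$|v_{u+j}|\ge(1-\beta^j)/2-2C_1\varepsilon\qquad(0\le j\le n).$$
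If $\delta\le\kappa/4$ and $\varepsilon$ is small, this is at least $\kappa/16$ for $n/2\le j\le n$. The left side of (8) is then at least $(3\kappa/8)(\kappa/16)^2$, which is a contradiction for small $\varepsilon$.

### A.2 An anisotropic gate supplies energy

Now let $P=I$, and suppose $\eta_0(\theta)=\eta(re^{i\theta})$ is non-constant. Choose a smooth $2\pi$-periodic $\xi$ with $\int_0^{2\pi}\eta_0\xi'\,d\theta<0$. Below, $c$, $C$ and all implied constants depend only on $\Phi,r,\xi$.

**A family of velocity loops.** For $\omega\in\mathbb C$ with $|\omega|\le\frac12$, define
$$s_\omega(\theta)=\frac1{Z_\omega}\int_0^\theta\frac{1+\langle\omega,e^{i\phi}\rangle}{\eta_0(\phi)}\,d\phi,$$
where $Z_\omega$ is chosen so that $s_\omega(2\pi)=1$. Its inverse $\theta_\omega$ has a derivative that is Lipschitz and lies between two positive constants, uniformly in $\omega$.

Take $0<\tau_0\le\varepsilon_0$, both small, and let $\delta\le\tau_0$. Put $N=\lceil\tau_0/\delta\rceil$ and $\tau=N\delta\in[\tau_0,2\tau_0]$. For $\varepsilon\in[0,\varepsilon_0]$, define
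$$\theta_j=\theta_\omega(j/N),\qquad v_j=r\bigl(1+\varepsilon\xi(\theta_j)\bigr)e^{i\theta_j},\qquad u_j=\Phi(v_j).$$
The gradients $g_j=(v_j-\beta v_{j-1})/\delta$ satisfy $\tau g_j=h_j+e_j$, where
$$h_j=Nr(e^{i\theta_j}-e^{i\theta_{j-1}}),$$
$$e_j=\varepsilon Nr\bigl(\xi(\theta_j)e^{i\theta_j}-\xi(\theta_{j-1})e^{i\theta_{j-1}}\bigr)+\tau v_{j-1}.$$
We have $|h_j|\asymp|u_j|\asymp1$, and
$$|e_j|\le C\varepsilon_0,\qquad|e_j-e_m|\le C\varepsilon_0|j-m|/N.\tag{9}$$

**Closing the orbit.** Let $X=\frac1N\sum_{j=1}^Nu_j$ and $W=\frac1N\sum_{j=1}^N\langle e_j,u_j\rangle$. Comparing these sums with integrals gives, uniformly in $\omega$,
$$X=\frac{\pi r\,\omega}{Z_\omega}+O(\varepsilon+N^{-1}),\qquad W=\varepsilon r^2\int_0^{2\pi}\eta_0\xi'\,d\theta+O(\varepsilon^2+\tau+N^{-1}).$$
At $\varepsilon=0$ we also have $W=\frac\tau N\sum_j\langle v_{j-1},u_j\rangle>0$ for large $N$.

Choose $\varepsilon_0$ small, then $\tau_0$ small, then $\delta_0$ small. For $\delta\le\delta_0$, the field $(X,-W)$ points outward on every face of $\{|\omega|\le\frac12\}\times[0,\varepsilon_0]$. It therefore has a zero. At that zero, the recursions
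$$y_{j+1}=y_j-u_j/N,\qquad\phi_{j+1}=\phi_j-\langle e_j,u_j\rangle/N$$
define $N$-periodic sequences.

**Convexity.** Put $p_j(x)=\phi_j+\langle h_j+e_j,x-y_j\rangle$ and $\bar\theta_j=(\theta_{j-1}+\theta_j)/2$. Then
$$\langle h_j,u_m\rangle=|h_j||u_m|\sin(\theta_m-\bar\theta_j).$$
Every other vertex $y_k$ can be reached from $y_j$, either forward or backward, along $n$ edges $m$ with $0<|\theta_m-\bar\theta_j|\le\pi$. Every such edge makes a non-negative contribution to $\langle h_j,y_j-y_k\rangle$. The first angle and the gaps between successive angles are of order $1/N$. Using $\sin\psi\ge\frac2\pi\min(\psi,\pi-\psi)$, we obtain
$$\langle h_j,y_j-y_k\rangle\ge c(n/N)^2.$$
Along the same path, (9) gives
$$|\phi_k-\phi_j-\langle e_j,y_k-y_j\rangle|\le C\varepsilon_0(n/N)^2.$$
For small $\varepsilon_0$ it follows that
$$\phi_k-p_j(y_k)\ge\tfrac c2(n/N)^2>0.\tag{10}$$
Thus $p=\max_jp_j$ has gradient $\tau g_k$ near $y_k$. The points $y_k$ form a cycle of (1) for the loss $p/\tau$ at learning rate $1/N$.

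Let $o$ be the mean of the $y_k$, and $\bar\phi$ the mean of the $\phi_k$. Averaging (10) over $k$ gives $p(o)\le\bar\phi-c'$. Since $|\phi_k-\bar\phi|\le C\varepsilon_0$, we get $p(y_k)-p(o)\ge c'/2$ for small $\varepsilon_0$. Also $|y_k-o|\le C$.

Apply Lemma 4.2(a) to $p/\tau$. Its constants $\Gamma$ and $\kappa$ are independent of $\delta$, and
$$\mathcal E_G\ge\frac{c'}{2\tau}\,\alpha N=\frac{c'\alpha}{2\delta}.\qquad∎$$

## Appendix B: Convergence Proof for Non-Symmetric Gates

We show that $\mathcal E_G\to0$ as $\alpha/\delta\to0$ for every global gate. Write $\Phi(v_t)=\eta_tPv_t$ with $\eta_t\in[\eta_-,\eta_+]$, and put
$$w_t=\delta\sum_{k\ge t}\beta^{k-t}\eta_k\in[\eta_-,\eta_+],\qquad z_t=x_t-\frac{\alpha\beta}{\delta}w_{t+1}Pv_t.$$
The identity $w_t-\beta w_{t+1}=\delta\eta_t$ gives $z_t=z_{t-1}-\alpha w_tPg_t$. Interpolate linearly, giving step $t$ the duration $\alpha w_t$. This produces a curve on $[0,\infty)$ with $\dot z=-Pg(s)$, where $g(s)$ is the gradient of $f$ at a point within $C\alpha/\delta$ of $z(s)$.

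We claim that for each $\varepsilon>0$ there is a $\kappa>0$ such that, for all sufficiently small $\alpha/\delta$ and all $f\in\mathcal F_G$,
$$f(z(s))-f^*\ge\varepsilon\quad\Longrightarrow\quad f(z(s+1))\le f(z(s))-\kappa.$$
Given the claim, $f(z(s))-f^*<\varepsilon$ at arbitrarily large times. Hence $\mathcal E_G\le\varepsilon+CG\alpha/\delta$, which is what we need.

Suppose the claim fails. Take counterexamples with $\kappa\to0$ and $\alpha/\delta\to0$. Translate them so that $s=0$, $z(0)=0$ and $f(0)=0$. Along a subsequence:

- the losses converge locally uniformly to a convex Lipschitz function $F$;
- the curves converge uniformly on $[0,1]$;
- the functions $g$ converge weakly in $L^2[0,1]$.

The integrated subgradient inequality passes to the limit. So the limits satisfy $\dot z=-Pg$ and $g(s)\in\partial F(z(s))$ almost everywhere, and $F(z(1))\ge F(0)$.

The chain rule for convex functions (Brézis, 1973, Lemme 3.3) gives $\frac d{ds}F(z)=\langle g,\dot z\rangle=-\langle g,Pg\rangle$ almost everywhere. Thus $g=0$ and $z\equiv0$, so $0$ minimizes $F$.

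However, for $f\in\mathcal F_G$, a point with loss gap $\Delta\ge\varepsilon$ is within $G(\Delta+2)$ of a minimizer. By convexity, moving a distance at most $1$ lowers the loss by at least $\varepsilon/(G(\varepsilon+2))$. This property passes to $F$ at $0$, a contradiction. ∎

## Appendix C: Proof for Adam and VRAdam

We prove Theorem 5.2. Feed the method the gradients $sg_t$, with $g_t$ as in (4) and $s>0$ small. From now on, $v_t$ and $m_t$ denote the moments of the unscaled sequence $g_t$. After division by $\alpha s/\epsilon$, the step is $B_t\hat v_t$, where $B_t$ is diagonal with entries
$$\bigl[(1+\min(\beta_3s^2\|v_t\|^2,\alpha_1))(1+s\sqrt{\hat m_{t,i}}/\epsilon)\bigr]^{-1}.$$
Let $\bar m_t$ be the periodic second moment. Define $\bar B_t$ in the same way from $\bar v_t$ and $\bar m_t$.

**One coordinate.** A coordinate of $(a,b,b')$ is a triple of scalars $\pi$. For it, set
$$\Lambda(\pi)=\sum_{t=1}^N\bar v_t=a+2kb+b',\qquad q(\pi)=\sum_{t=1}^N\bar v_t\sqrt{\bar m_t}.$$
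The function $q$ is positively homogeneous of degree two. It is analytic for $\pi\ne0$, because then every $\bar m_t$ is positive.

At $\pi=(1,0,-1)$ we have $q=\sqrt{\bar m_{k+2}}-\sqrt{\bar m_{k+1}}$. This is positive, because $g_{k+2}^2$ is the largest of the $g_t^2$ and hence exceeds their weighted mean $\bar m_{k+1}$. So $q$ is nonzero on a dense subset of the plane $\Lambda=0$. For any $k$, we can therefore choose $\gamma\in(\frac12,1)$ such that $\pi^0=(2k+\gamma,-1,-\gamma)$ has $q(\pi^0)\ne0$.

**Three coordinates.** Give the first three coordinates the triples $\pi^0$, $2\pi^0$ and $\zeta(1,0,-1)$, with $\zeta>0$ small. Set the other coordinates to zero. The condition that the periodic steps sum to zero in coordinate $i$ reads
$$\sum_{t=1}^N(\bar B_t\bar v_t)_i=\Lambda(\pi_i)-\frac s\epsilon q(\pi_i)+O(s^2)=0.$$
For small $s$, the implicit function theorem solves these three equations by changing only the $a$-entries. The changes are $sq(\pi_i)/\epsilon+O(s^2)$. After this adjustment,
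$$\pi_2-2\pi_1=\bigl(2sq(\pi^0)/\epsilon+O(s^2),\,0,\,0\bigr)\ne0.$$
The $(b,b')$-parts of $\pi_1$ and $\pi_3$ are independent. Hence the vectors $a,b,b'$ are linearly independent.

Define the periodic points by $y_1=0$ and $y_{t+1}=y_t-\bar B_t\bar v_t$. At $\zeta=s=0$, the data are straight with $\lambda>0$ and gap $h=1$. For small $\zeta$ and then small $s$, Lemma 4.3 therefore applies, with all $\rho_t\ge\frac14$.

**The transient.** We have
$$\hat v_t-\bar v_t=\frac{\beta^t(\bar v_t-b)}{1-\beta^t},$$
which vanishes for $t\le k$. Thus $\sum_t\|\hat v_t-\bar v_t\|\le C_\beta k\beta^k$. We fix $k$ at the outset so that this is below $1/16$.

Next, $\|B_t\|\le1$ and $\|B_t-\bar B_t\|\le Cs(\beta^t+\beta_2^{t/2})$, with $C$ independent of $s$ and $t$. For small $s$, it follows that
$$\sum_t\|B_t\hat v_t-\bar B_t\bar v_t\|\le1/8.$$
Choose $x_0$ as in Section 4.3. Every rescaled iterate $x_{t-1}$ is then within $\rho_t/2$ of $y_t$.

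Undo the scalings of the steps and gradients. Since $a,b,b'$ are independent, Lemma 4.2(b) applies and proves the theorem. ∎
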